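# Posterior Sampling in a Mean Field Game Can Learn the Social Optimum Instead of the Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling has been proposed as a way for a large population to learn a mean field equilibrium (MFE) of an episodic game with unknown transitions. Each agent fits one transition kernel to all steps of an episode, although the action distribution changes from step to step. This paper asks what such a population learns. We show that it learns to cooperate in a security game where investing is strictly dominated. For every Beta prior, every horizon $\tau\ge2$ and every small enough cost, all agents eventually invest at every step but the last, with probability exponentially close to one in the number of agents. For linear benefits this is the social optimum. For general games, we give conditions under which the best unanimous plan is sustained. We also show that cooperation survives a small prior weight on step-dependent kernels when $\tau\ge4$, and that this threshold is sharp.

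## I. Introduction

An agent who learns among other agents sees the consequences of their actions mixed with those of her own. In a mean field game, the others matter only through the distribution of their actions, so it is tempting to treat them as part of the environment. Agarwal, Aggarwal, Ghosh and Tiwari [1] take this approach. Every agent runs posterior sampling [2] on her own history and breaks ties by the lower myopic rule of [3]. Their Theorem 1 states that the limiting strategy and action distribution form an MFE.

The limiting action distribution in [1] depends on the step within the episode, but the sampled kernel does not. The agents' strategies also depend on the step, because the episode ends. Independent agents therefore change their actions at the same moments, and each may attribute to her own action what the population has caused. We ask where this leads.

Consider a security game, one of the motivating applications of [1]. Investment is costly, and an agent's chance of being secure at the next step depends only on how many others invest. The unique MFE has no investment. Punishment cannot change this, since a single deviation is invisible in the mean field [4].

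However, no sampled model recommends investing at the last step. At that step everybody stops, and everybody is then breached. Each agent records the breach as a consequence of her own failure to invest. She receives such a record in every episode, so she soon stops testing this explanation at the other steps. We prove that the explanation takes over the entire population, even if the prior is initially against it.

Synchronized actions are a known source of algorithmic collusion. Hansen, Misra and Pai [5] identify this effect for UCB. Banchio and Mantegazza [6] obtain cycles of partial cooperation in a fluid limit of Q-learning. Douglas, Provost and Sundararajan [7] show that two symmetric deterministic bandit learners collude, while randomized learners that become greedy can collude with positive probability. For two Thompson samplers in a matrix game, Xiong, Chen and Gao [8] prove convergence to Nash equilibrium under a payoff condition. In contrast, our agents randomize independently, and their cooperation is complete, permanent, and certain in the large-population limit.

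The limit we find is a self-confirming misattribution of the kind studied in [9]–[11]. Stability of strict outcomes of this kind is analyzed for a single agent in [12], and our Theorem 2 is a population result in that spirit. The main work here is global convergence, for which the agents' nonstationary influence on each other must be controlled. Fudenberg and He [13] show that an atom in a full-support prior can stop a Bayes-optimal agent from experimenting. Our Theorem 3 uses a different mechanism, the dimension penalty in a Bayes factor [14].

The key contribution is a proof that the algorithm of [1] converges, from every Beta prior, to a strictly dominated cooperative strategy. In particular, Theorem 1 of [1] fails even when strategies and action distributions converge. To our knowledge, this is the first global convergence theorem to cooperation for a large population of independent posterior samplers.

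## II. Background

### A. Stochastic Game

There are $n\ge2$ agents, finite state and action sets $\mathcal S$ and $\mathcal A$, a known reward $r(s,a)$, and a discount factor $\gamma\in(0,1]$. Each episode $k=1,2,\dots$ has steps $j=1,\dots,\tau$, where $\tau\ge2$. At the start of an episode, states are drawn independently from $\rho$. An agent who plays $a$ in state $s$ moves according to $p(\cdot\mid s,a,\alpha)$, where $\alpha$ is the empirical distribution of the other agents' current actions. Transitions are conditionally independent across agents.

We also allow $n=\infty$. Then $\alpha$ is the law of the current action of a representative agent, defined recursively in time. In this case a "fraction of agents" means a probability, "every agent" means almost surely, and $e^{-\beta n}$ is read as $0$.

A strategy is an MFE if it is optimal against the action distributions that it generates.

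### B. Problem Formulation

**Definition 1.** A *security game* has $\mathcal S=\mathcal A=\{0,1\}$, a distribution $\rho$ of full support, and reward $r(s,a)=s-ca$ with $c\ge0$. State $1$ is secure and action $1$ is investment. A transition to state $1$ is a *success*. It has probability $p(s,a,q)$, where $q$ is the fraction of the others who invest.

An affine change puts the reward in $[0,1]$ without affecting any decision. Our basic case is $p(s,a,q)=f(q)$, where

$$f\text{ is continuous},\qquad f(0)=0,\qquad 0<f(q)<1\ \text{ for }0<q\le1. \tag{1}$$

Optimal values lie in $[0,\tau]$. Hence, against any sequence of action distributions, the advantage of investing is at most $2\tau\|p-f\|_\infty-c$. If this is negative, or if $c>0$ and $p$ depends only on $q$, investing is strictly dominated. Never investing is then the unique MFE.

**Definition 2.** The *cooperative strategy* $\pi^\circ$ invests in both states at steps $1,\dots,\tau-1$, and does not invest at step $\tau$.

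If $p=\lambda q$ and a fraction $q_j$ invests at step $j$, the average payoff is

$$\rho(1)+\sum_{j<\tau}\gamma^{j-1}(\gamma\lambda-c)q_j-\gamma^{\tau-1}c\,q_\tau .$$

Thus $\pi^\circ$ is the social optimum when $c<\gamma\lambda$.

## III. Posterior Sampling Algorithm

We study Algorithm 1 of [1] with known rewards. Unless stated otherwise, the prior $g$ gives each row $(s,a)$ of the kernel an independent Dirichlet law. In every episode, each agent does the following.

1. She draws a kernel $\theta$ from her posterior.
2. She computes its optimal strategy by backward induction, choosing the lowest action in a tie.
3. She follows this strategy and adds her $\tau$ observed transitions to the posterior.

The *weight* of a row is the sum of its Dirichlet parameters. In a security game, a row is a success probability $\theta(s,a)$ with a Beta law.

We use the following bound [15]. If $X$ has a Beta law of weight $N$, then

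$$\mathbb P(|X-\mathbb EX|>t)\le 2e^{-2Nt^2}. \tag{2}$$

We also use the martingale strong law and Lévy's extension of the Borel–Cantelli lemma. The latter says that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum.

## IV. Convergence Result

**Theorem 1.** *Fix $\tau,\gamma,\rho$, a function $f$ satisfying (1), and any Beta prior $g$. There are $\varepsilon_0,C,\beta>0$ such that the following holds for all $2\le n\le\infty$ and every security game with $c\le\varepsilon_0$ and $\|p-f\|_\infty\le\varepsilon_0$. With probability at least $1-Ce^{-\beta n}$, every agent follows $\pi^\circ$ in all but finitely many episodes.*

For $p=f$ and $c>0$, every agent therefore has regret $c\sum_{j<\tau}\gamma^{j-1}$ in every late episode, although her model predicts her late observations correctly.

The next result identifies the problem that the agents are solving. In a general game, define the *unanimity kernel* $K(\cdot\mid s,a)=p(\cdot\mid s,a,\delta_a)$. It gives the effect of an action when everybody takes it.

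**Theorem 2.** *Let $p$ be continuous in $\alpha$. Suppose that, in the MDP with kernel $K$, a single action $a_j$ is uniquely optimal in all states at each step $j$. Suppose also that this plan visits every state-action pair with positive probability. For every small $\varepsilon>0$, there is a nonempty open set of Dirichlet priors for which, with probability at least $1-e^{-n\varepsilon^2/8}$, all but a fraction $\varepsilon$ of the agents follow the plan in every episode.*

In a security game with continuous $p=p(q)$ and $0<p(1)<1$, Theorem 2 applies to $\pi^\circ$ whenever $0<c<\gamma(p(1)-p(0))$. These are exactly the positive costs for which universal use of $\pi^\circ$ improves on the MFE.

One may try to repair the algorithm by enlarging the prior. Let $g'$ give every triple $(j,s,a)$ its own independent Beta parameter $\theta_j(s,a)$, and let $g_\omega=(1-\omega)g+\omega g'$. For $\omega>0$, the support of $g_\omega$ contains every step-dependent kernel.

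**Theorem 3.** *Take a game covered by Theorem 1 with $c>0$. Suppose $p=p(q)$ is continuous, takes values in $(0,1)$, and is constant near $q=1$. Let the agents use the prior $g_\omega$.*

*(a) If $\tau\ge4$, then for every $\varepsilon>0$ there are $\omega_0,C,\beta>0$ with the following property. For $\omega\le\omega_0$, with probability at least $1-Ce^{-\beta n}$, all but a fraction $\varepsilon$ of the agents follow $\pi^\circ$ in all but finitely many episodes.*

*(b) If $\tau\le3$ and $\omega>0$, then almost surely every agent departs from $\pi^\circ$ infinitely often.*

*(c) If $\omega=1$, $n=\infty$, and the action distribution at each step converges, then its limit is that of the MFE.*

Such games exist: take $f$ constant near $1$ and $p=f+\eta(1-f)$ with $\eta>0$ small.

The rest of the section proves these results. Section IV-A describes the sampled strategy. Sections IV-B to IV-E prove global convergence for $c=0$, $p=f$ and $n=\infty$. Section IV-F shows that the limit is stable and proves Theorem 2. Sections IV-G and IV-H prove Theorems 1 and 3.

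### A. The Sampled Strategy Compares Two Numbers

**Lemma 1.** *In a security game, let $\Lambda=\max_{s,a}\theta(s,a)<1$. The sampled strategy does not invest at step $\tau$. In state $s$ at an earlier step, it invests if $\gamma(1-\Lambda)(\theta(s,1)-\theta(s,0))>c$, and it does not invest if $\theta(s,1)\le\theta(s,0)$.*

*Proof.* Let $W_j=V_j(1)-V_j(0)$ be the difference of the sampled optimal values, with $W_{\tau+1}=0$. The strategy invests exactly when $\gamma(\theta(s,1)-\theta(s,0))W_{j+1}>c$. Moreover, $W_j=T(W_{j+1})$, where

$$T(W)=1+\max_a\{\gamma\theta(1,a)W-ca\}-\max_a\{\gamma\theta(0,a)W-ca\}.$$

Both maxima have slopes in $[0,\Lambda]$, so $T$ is $\Lambda$-Lipschitz. Since $T(0)=1$, its fixed point satisfies $W^*\ge1/(1+\Lambda)$. For $i\ge2$ we get $T^i(0)\ge(1-\Lambda^i)W^*\ge1-\Lambda$. Hence $W_j\ge1-\Lambda$ for all $j\le\tau$. ∎

### B. Investment does not Die Out

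Through Section IV-E, assume $c=0$, $p=f$ and $n=\infty$. Let $\mathcal F_k$ be the representative agent's history before episode $k$. Let $I_k(s)$ indicate that her draw in that episode has $\theta(s,1)>\theta(s,0)$. By Lemma 1, $I_k(s)$ is her action in state $s$ at every step $j<\tau$. Put

$$z_k(s)=\mathbb E[I_k(s)\mid\mathcal F_k],\qquad x_k(s)=\mathbb E z_k(s).$$

The investing fractions $q_{k,j}$ are deterministic. Her states $s_{k,j}$ are therefore mutually independent, and independent of the randomness used for her draws. We have $q_{k,j}=\sum_s\mathbb P(s_{k,j}=s)x_k(s)$ for $j<\tau$. Also $q_{k,\tau}=0$, so the last transition always fails.

Fix a state $s$. We omit $s$ and $k$ when they are clear, and write $\Delta$ for the change over one episode. Let $\mathrm{Beta}(A_a,B_a)$ be the posterior of $\theta(s,a)$ at the start of the episode, and set

$$N_a=A_a+B_a,\qquad A=A_0+A_1,\qquad B=B_0+B_1,\qquad N=A+B,$$

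$$m_a=A_a/N_a,\qquad m=A/N,\qquad y=N_1/N,\qquad w=A_1/A.$$

Thus $y$ and $w$ are the shares of observations and of successes credited to investment.

Let $U$ and $D$ count the successes and failures from $s$ at steps $j<\tau$, and let $L=\mathbf 1(s_{k,\tau}=s)$. The update adds $(U,D)$ to $(A_I,B_I)$ and adds $L$ to $B_0$. The triple $(U,D,L)$ is independent of $(\mathcal F_k,I)$. Its means $u,d,\ell$ are continuous functions of $x_k\in[0,1]^2$.

**Lemma 2.** *For both states, $u(x_k)$ and $\ell(x_k)$ are bounded away from zero.*

*Proof.* First take $s=0$, for which $\ell\ge1-\max f>0$. By the strong law, there are a constant $C$ and a set $\Omega$ of state sequences, of positive probability, on which $N\le CB_0$ in every episode whatever the actions. Condition on a sequence in $\Omega$.

Suppose $A_0$ still has its prior value. With independent Gamma variables of the indicated shapes,

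$$1-z=\mathbb P\big(\Gamma_{A_0}\Gamma_{B_1}>\Gamma_{A_1}\Gamma_{B_0}\big).$$

The ratios $\Gamma_{B_1}/\Gamma_{B_0}$ form a tight family, because $B_1\le CB_0$ and $B_0$ is at least its prior value. As $A_1$ is also at least its prior value, $z\ge\underline z$ for a constant $\underline z>0$. If $A_1$ is large, so is $B_0\ge A_1/C$. Markov's inequality for the squared ratio then gives

$$1-z\le\frac{A_0(A_0+1)B_1(B_1+1)}{(A_1-1)(A_1-2)(B_0-1)(B_0-2)}=O(A_1^{-2}).$$

The parameter $A_0$ changes only when $U>0$ and $I=0$. If it has not changed before the $i$-th episode with $U>0$, then $A_1\ge i-1$ at that time. So it never changes with conditional probability at least $\prod_i\max(\underline z,1-C'/i^2)>0$, uniformly on $\Omega$. It follows that $\inf_kx_k(0)>0$.

State $0$ has probability at least $\min(\rho(0),1-\max f)$ at every step. Hence $q_{k,j}$ and $f(q_{k,j})$ are bounded away from zero for $j<\tau$. The claim follows from $u\ge\rho(s)f(q_{k,1})$ and $\ell=\mathbb P(s_{k,\tau}=s)$. ∎

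By the strong law, there is now a constant $\kappa\in(0,1/2)$ such that, almost surely, the event

$$R_k=\{A\ge\kappa N,\ B_0\ge\kappa N,\ N\ge\kappa k\}$$

holds for all large $k$. On $R_k$ we have $m\in[\kappa,1-\kappa]$ and $N_0\ge\kappa N$.

### C. The Last Step Tilts the Posterior

**Lemma 3.** *The following hold uniformly on $R_k$ as $N_1\to\infty$.*

*(i) $|\Delta z|=O(N_1^{-1/2})$.*

*(ii) Fix $\eta>0$. If $\eta\le z\le1-\eta$, then $w=y+o(1)$ and*

$$\mathbb E[\Delta z\mid\mathcal F_k]=H\Big[(z-y)\big((1-m)u-md\big)+my\ell+o(1)\Big],\qquad H\asymp N_1^{-1/2}. \tag{3}$$

*Proof.* Let $h=\mathrm{Be}(A,B)/(\mathrm{Be}(A_0,B_0)\mathrm{Be}(A_1,B_1))$, where $\mathrm{Be}$ is the Beta function. Increasing $A_1$, $B_1$, $A_0$ or $B_0$ by one changes $z$ by

$$h/A_1,\qquad -h/B_1,\qquad -h/A_0,\qquad h/B_0, \tag{4}$$

respectively [16]. Indeed, raising the first parameter of a $\mathrm{Beta}(a,b)$ law by one lowers its distribution function at $t$ by $t^a(1-t)^b/(a\,\mathrm{Be}(a,b))$. Integration gives the first identity, and the others follow by symmetry. Each such increment multiplies $h$ by $m/m_a$ or $(1-m)/(1-m_a)$.

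If $|m_1-m_0|>\kappa/2$, Chebyshev's inequality puts $z$ within $O(1/N_1)$ of the same endpoint of $[0,1]$ before and after the episode. Otherwise $m_0,m_1\in[\kappa/2,1-\kappa/2]$, and Stirling's formula gives

$$h\asymp\sqrt{N_0N_1/N}\;\exp\Big(-\sum_aN_a\,\mathrm{KL}(m_a\|m)\Big). \tag{5}$$

Then $h=O(\sqrt{N_1})$. An episode makes at most $\tau$ increments, so (i) follows.

In case (ii), Chebyshev's inequality gives $m_1-m_0=O(N_1^{-1/2})$. Since $m_1-m=(1-y)(m_1-m_0)$ and $m-m_0=y(m_1-m_0)$, the exponent in (5) is bounded. Thus $h\asymp\sqrt{N_1}$, and $h$ changes by a factor $1+o(1)$ during the episode. Also $w=ym_1/m=y+o(1)$. Summing (4), with $H=hN/(m(1-m)N_0N_1)$, we obtain

$$\Delta z=H\big[(I-y)((1-m)U-mD)+myL+o(1)\big].$$

Taking conditional expectations gives (3). ∎

The first term in (3) carries the fluctuations of the population, and we do not know its sign. It vanishes at $z=y$, where the last-step term $my\ell$ creates a barrier. The next lemma makes use of such barriers.

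**Lemma 4.** *Let $Y_k$ be adapted and $G_k\in\mathcal F_k$. Suppose there are constants $\eta,c_1,C_1>0$ such that, on $G_k$,*

$$z_k\ge\eta,\qquad|\Delta Y_k|\le C_1N_1^{-1/2},\qquad\mathbb E[\Delta Y_k\mid\mathcal F_k]\ge c_1N_1^{-1/2}.$$

*Almost surely, only finitely many $k$ admit an $l>k$ such that $G_k,\dots,G_{l-1}$ hold and $Y_l\le Y_k-\eta$.*

*Proof.* Fix $k$ and put $\lambda=c_2\sqrt{N_1(k)}$, with $c_2=\min(1/C_1,c_1/C_1^2)$. Recall that $N_1$ is nondecreasing and that $e^{-t}\le1-t+t^2$ for $|t|\le1$. Hence $\exp(-\lambda(Y_l-Y_k))$, stopped when $G_l$ first fails, is a supermartingale. The conditional probability that such an $l$ exists is at most $\mathbf 1_{G_k}\exp(-c_2\eta\sqrt{N_1(k)})$.

On $G_k$, the weight $N_1$ increases with conditional probability at least $\eta\rho(s)$. So the expected number of episodes in which $G_k$ holds and $N_1$ has a given value is at most $1/(\eta\rho(s))$. The probabilities are therefore summable over $k$, and the Borel–Cantelli lemma applies. ∎

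### D. An Agent Invests Always or Rarely

Let $\mathcal C_s$ be the event that $I_k(s)=1$ for all large $k$.

**Lemma 5.** *Almost surely, $z_k\to1$ on $\mathcal C_s$, while $\sum_{l\le k}z_l=o(k)$ and $N_1=o(k)$ off $\mathcal C_s$.*

*Proof.* **Step 1: a large success share is absorbing.** On $R_k\cap\{w\ge1-\kappa/2\}$, both $N_0$ and $N_1$ are of order $k$, and

$$m_1-m_0=\frac{AB}{N_0N_1}\Big(w-\frac{B_1}B\Big)\ge2\kappa^3.$$

By (2), $1-z$ is then exponentially small in $k$. So only finitely many such episodes have $I=0$. Since $w$ does not decrease when $I=1$, we have $w<1-\kappa/2$ eventually off $\mathcal C_s$. On $\mathcal C_s$, the parameter $A_0$ is bounded, so $w\to1$ and $z\to1$.

**Step 2: the motion of $w$.** We have $\Delta w=(I-w)U/(A+U)$. Put $Y=z-w$ and $b_k=\mathbb E[U/(A+U)\mid\mathcal F_k]$. By Lemma 2, $b_k\asymp1/k$ eventually. The martingale part of $w$ has summable conditional variances, so it converges. Hence, almost surely,

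$$w_l-w_k=\sum_{t=k}^{l-1}b_tY_t+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }l\ge k. \tag{6}$$

**Step 3: the barrier.** Fix a rational $\varepsilon\in(0,\kappa)$. For $0<\eta\le\varepsilon/10$, let

$$G_k=R_k\cap\{\varepsilon\le w\le1-\kappa/2,\ |Y|\le4\eta\}.$$

On $G_k$ we have $N_1\asymp k$, $z\in[\eta,1-\eta]$ and $\Delta w=O(1/k)$. The bracket in (3) is at least $\kappa\varepsilon\inf_t\ell(x_t)-4\eta\tau-o(1)$. Choose $\eta$ so that this is bounded away from zero for large $k$.

Lemma 4 then applies to $Y_k-c_3\sqrt k$ for a small $c_3>0$. Thus, for all large $k$,

$$G_k,\dots,G_{l-1}\text{ hold}\quad\Longrightarrow\quad Y_l>Y_k-\eta+c_3(\sqrt l-\sqrt k). \tag{7}$$

**Step 4: the dichotomy.** Suppose $\mathcal C_s$ fails and $\limsup w>3\varepsilon$. There are arbitrarily late $k$ with $w_k\ge2\varepsilon$ and $Y_k\ge-\eta$. Otherwise, by (6), $w$ could neither stay above $2\varepsilon$ forever nor climb from $2\varepsilon$ to $3\varepsilon$.

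Start at such a late $k$. By (7), $Y$ exceeds $4\eta$ within $O(\sqrt k)$ episodes, during which $w$ changes by $o(1)$. As long as $w\ge\varepsilon$, the later increments of $Y$ are smaller than $\eta$ in absolute value, by Lemma 3(i). Each return to $\{Y\le4\eta\}$ therefore begins above $3\eta$, and by (7) it stays above $2\eta$. Now (6) shows that $w$ never falls to $\varepsilon$, and then that $w\to\infty$. This is impossible.

Thus $w\to0$ off $\mathcal C_s$, and $A_1=o(k)$. The strong law gives $A_1=\sum_{l<k}z_lu(x_l)+o(k)$ and $N_1\le\tau\sum_{l<k}z_l+o(k)$. Lemma 2 completes the proof. ∎

### E. No Agent Invests Rarely

Agents who invest rarely might do so in synchronized bursts that give them unfavorable samples. We exclude this using the fact that they must create the bursts themselves.

**Lemma 6.** *Almost surely, the agent follows $\pi^\circ$ in all but finitely many episodes. The weight of each row $(s,a)$ tends to infinity, and its posterior mean tends to $f(a)$.*

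*Proof.* Put $x^*(s)=\mathbb P(\mathcal C_s)$ and $e_k=\sum_s\mathbb E[z_k(s);\mathcal C_s^c]$. By Lemma 5 and dominated convergence, $\|x_k-x^*\|_1=e_k+o(1)$, and the averages of $e_k$ tend to zero.

Let $u^*,d^*,\ell^*$ be the values of $u,d,\ell$ at $x^*$. Lemma 2 gives $u^*,\ell^*>0$. By the strong law,

$$m\to m^*:=\frac{u^*}{u^*+d^*+\ell^*}\in(0,1).$$

The continuous function $\psi(x)=(1-m^*)u(x)-m^*d(x)$ satisfies $\psi(x^*)=m^*\ell^*>0$. Hence there are $\xi,\psi_0\in(0,1)$ such that $\psi(x_k)\ge\psi_0$, for both states, whenever $k$ is large and $e_k\le\xi$. Call an episode *calm* if $e_k\le\xi$.

Off $\mathcal C_s$, Lemma 5 shows that the posterior of $\theta(s,0)$ concentrates at $m^*<1$. If $N_1$ were bounded, $z$ would stay bounded away from zero, contrary to Lemma 5. So $N_1\to\infty$ off $\mathcal C_s$, and clearly also on $\mathcal C_s$. Lemma 3(i) now gives $\Delta z\to0$ almost surely, and hence $e_{k+1}-e_k\to0$.

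We claim that all late episodes are calm. Suppose not. Since $\liminf e_k=0$, there are deterministic intervals $[k_i,l_i]$ of calm episodes with $k_i\to\infty$, $e_{k_i}\ge\xi/2$ and $e_{l_i}\to0$. Put $\eta=\xi/32$. Along a subsequence, one state $s$ satisfies

$$\mathbb P(\mathcal C_s^c,\ z_{k_i}\ge4\eta)\ge\xi/8. \tag{8}$$

For large calm $k$, let $G_k$ be the event that $R_k$ holds, $N_1$ exceeds a large constant, and

$$\eta\le z\le4\eta,\qquad y\le\eta/2,\qquad|m-m^*|\le\psi_0/(2\tau).$$

For other $k$, let $G_k$ be empty. On $G_k$, the bracket in (3) is at least $\eta\psi_0/8$. So Lemma 4 applies to $Y=z$.

Off $\mathcal C_s$, all conditions in $G_k$ other than calmness and the range of $z$ eventually hold. Since $\Delta z\to0$, for large $i$ the process $z$ cannot fall from $4\eta$ to below $\eta$ within $[k_i,l_i]$. By (8), $\liminf e_{l_i}\ge\eta\xi/8$. This contradiction proves the claim.

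Finally, $A_1-m^*N_1$ has increments $I((1-m^*)U-m^*D)$. For large $k$, their mean given $(\mathcal F_k,I)$ is at least $\psi_0I$. Since $N_1\to\infty$ and $N_1\le\tau\sum_{l<k}I_l+O(1)$, the martingale strong law yields $\liminf m_1\ge m^*+\psi_0/\tau$.

Off $\mathcal C_s$ this forces $z\to1$, contrary to Lemma 5. Therefore $\mathbb P(\mathcal C_s)=1$ for both states, and $q_{k,j}\to1$ for $j<\tau$. The statements about the rows follow from the strong law. ∎

### F. Confident Agents Stop Exploring

We now return to general games and general $n$. Construct the process from independent uniform variables, private to each agent. Initial states and transitions are generated by inverse distribution functions. A posterior draw uses two variables. The first determines its sup-norm distance from the posterior mean, through the quantile function of that distance. The second determines the draw given this distance.

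Fix a kernel $K$ and a plan $(a_j)$ that visits every pair $(s,a)$ with positive probability under $K$. Fix $\zeta\in(0,1)$ such that backward induction returns this plan for every kernel within $3\zeta$ of $K$ in sup norm.

Call a posterior *$M$-confident* if every row has weight at least $M$ and mean within $\zeta$ of $K$. Call an episode *$\zeta'$-compliant* for an agent if, at each step $j$, the action distribution she faces puts $p(\cdot\mid s,a_j,\alpha)$ within $\zeta'$ of $K(\cdot\mid s,a_j)$ for all $s$.

**Lemma 7.** *There is $\zeta'>0$ such that, for each $\varepsilon>0$, there is $M$ with the following property. For every $k_0$, each agent has an event of probability at least $1-\varepsilon$, determined by her private variables, on which this implication holds for all $k\ge k_0$. If she is $M$-confident at $k_0$ and episodes $k_0,\dots,k-1$ are $\zeta'$-compliant, then she follows the plan in episode $k$. Apart from $\varepsilon$, the constants depend only on $K$, the plan, $\rho$ and $\zeta$.*

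*Proof.* Use her variables to generate reference episodes that follow the plan under $K$. Let $\nu>0$ be the least expected number of visits to a row in a reference episode, and put $\chi=\zeta\nu/(10\tau)$.

Call an episode *ambiguous* if one of its transition variables lies within $|\mathcal S|\zeta'$ of a partial sum of a row of $K$. Choose $\zeta'$ so that this has probability at most $\chi$. If she follows the plan in a compliant episode that is not ambiguous, her trajectory equals the reference trajectory.

By the strong law, there is $b$ such that, with probability at least $1-\varepsilon/2$, the following hold for the first $t$ episodes from $k_0$, for all $t\ge0$:

- At most $2\chi t+b$ episodes are ambiguous.
- Each row has at least $3\nu t/4-b$ reference visits.
- Each reference transition count differs from $K(s'\mid s,a)$ times the number of visits by at most $\chi t+b$.

Suppose she has followed the plan in these $t$ episodes and they were compliant. Her actual number $v$ of new visits to any row satisfies $v\ge\nu t/2-2\tau b$. Her transition counts differ from $K(s'\mid s,a)v$ by at most

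$$5\tau\chi t+3\tau b\le\zeta v+5\tau b.$$

If $M\ge5\tau b/\zeta$, her posterior mean is therefore within $2\zeta$ of $K$, and each row has weight at least $(M+\nu t)/2$.

By (2), her next draw is within $\zeta$ of its mean whenever its distance variable is at most $1-2|\mathcal S|^2|\mathcal A|e^{-\zeta^2(M+\nu t)}$. For large $M$, this holds for all $t$ with probability at least $1-\varepsilon/2$. The draw is then within $3\zeta$ of $K$, and induction on $t$ finishes the proof. ∎

*Proof of Theorem 2.* A suitable $\zeta$ exists because the optimal actions are unique and the $Q$-values are continuous in the kernel. Take $\zeta'$ from Lemma 7. For small $\varepsilon$, continuity of $p$ makes an episode $\zeta'$-compliant whenever all but a fraction $\varepsilon$ of the others follow the plan.

Apply Lemma 7 with $\varepsilon/4$ and $k_0=1$, and take any $M$-confident prior. These priors contain an open set. The agents' events are independent, so Hoeffding's inequality shows that at most $\varepsilon n/2\le\varepsilon(n-1)$ of them fail, with probability at least $1-e^{-n\varepsilon^2/8}$. By induction on the episodes, all remaining agents always follow the plan. ∎

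### G. Cooperation Survives a Positive Cost and a Finite Population

Put $\phi=f(1)$, $\mu=\min(\phi,1-\phi)/2$ and $\sigma=\phi\mu/(5\tau)$.

**Lemma 8.** *Let $c<\gamma\mu\sigma$. Consider the event that, from some episode on, an agent's success probabilities are within $\sigma$ of $\phi$ at steps $j<\tau$, and at most $\sigma$ at step $\tau$. Almost surely on this event, she follows $\pi^\circ$ in all but finitely many episodes.*

*Proof.* Each state occurs at step $\tau$ with lower frequency at least $\mu$. So last-step observations asymptotically make up at least a fraction $\mu/\tau$ of row $(s,0)$. This row has linearly growing weight, and the upper limit of its mean is at most

$$\phi(1-\mu/\tau)+\sigma=\phi-4\sigma.$$

Row $(s,1)$ either has an eventually constant posterior, or has weight tending to infinity and mean within $\sigma+o(1)$ of $\phi$. In both cases, the posterior probability of

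$$\Theta=\{\theta(s,0)\le\phi-3\sigma\text{ and }|\theta(s,1)-\phi|\le2\sigma\text{ for }s=0,1\}$$

stays bounded away from zero. By Lemma 1, every draw in $\Theta$ gives $\pi^\circ$.

Since $\rho$ has full support, Lévy's lemma shows that both rows $(s,1)$ are visited infinitely often. Hence the posterior probability of $\Theta$ tends to one, and all weights grow linearly. By (2), the posterior probabilities of $\Theta^c$ are then summable. Lévy's lemma gives the claim. ∎

*Proof of Theorem 1.* Let $K(1\mid s,a)=f(a)$ and let the plan be $\pi^\circ$. Choose $\zeta$ with $6\zeta<\phi$ and $3\zeta<1-\phi$. By Lemma 1, the hypothesis of Section IV-F holds for all sufficiently small $c\ge0$.

Take $\zeta'\le\sigma$ from Lemma 7. Choose $\varepsilon>0$ with $|f(q)-\phi|\le\zeta'/2$ for $q\ge1-10\varepsilon$, and take the corresponding $M$.

Give each agent a *copy*: the representative agent of Lemma 6, driven by her private variables. The copies are independent and identically distributed. By Lemma 6, there is $k_0$ at which a copy is $M$-confident with probability at least $1-\varepsilon$.

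Say that an agent has *parted* from her copy once their states or sampled strategies have differed. We claim the following for each of the finitely many draws and transitions before episode $k_0$. For every $\delta>0$, if $\varepsilon_0$ is small enough, at most a fraction $\delta$ has parted by that stage, except with probability exponentially small in $n$. We argue by induction over the stages.

- At a draw, an agent who has not parted has the same sample as her copy. By Lemma 1, their strategies agree unless $0<\gamma(1-\Lambda)(\theta(s,1)-\theta(s,0))\le\varepsilon_0$ for some $s$. This event concerns only the copy, and its probability tends to zero with $\varepsilon_0$.
- At a transition, the investing fraction of the copies is close to their mean field value $q_{k,j}$, by Hoeffding's inequality. Use the induction hypothesis with a sufficiently small fraction and the continuity of $f$. For large $n$ and small $\varepsilon_0$, all actual success probabilities are then within $\delta/8$ of $f(q_{k,j})$. An agent can part only if her transition variable lies in this fixed window.

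In both cases, Hoeffding's inequality bounds the newly parted fraction by $\delta/2$. This proves the claim. Small values of $n$ are absorbed into $C$.

Call an agent *regular* if she has not parted before $k_0$, her copy is $M$-confident at $k_0$, and her event from Lemma 7 holds. With probability at least $1-Ce^{-\beta n}$, all but a fraction $5\varepsilon$ are regular.

Require also $\varepsilon_0\le\zeta'/2$ and $\varepsilon_0<\gamma\mu\sigma$. Whenever the regular agents follow $\pi^\circ$, every agent faces $q\ge1-10\varepsilon$ at steps $j<\tau$ and $q=0$ at step $\tau$. Whatever she does, her success probabilities are then within $\zeta'$ of $\phi$ and of $0$, respectively. By Lemma 7 and induction, this holds in every episode from $k_0$ on. Lemma 8 now applies to every agent, regular or not. ∎

### H. A Larger Prior Need Not Restore the Equilibrium

*Proof of Theorem 3.* Let $\Phi_k$ be the Bayes factor of $g'$ against $g$ at the start of episode $k$. An agent draws from the $g'$-component with probability $\omega\Phi_k/(1-\omega+\omega\Phi_k)$.

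Consider a history that eventually follows $\pi^\circ$. Since $p$ stays in a compact subset of $(0,1)$, almost surely $2\tau$ rows of $g'$ and all four rows of $g$ are visited linearly often. Their success frequencies are eventually bounded away from $0$ and $1$. The other rows of $g'$ are visited finitely often.

By Stirling's formula, a row with $v$ observations and such a frequency has marginal likelihood of order $v^{-1/2}$ times its maximum likelihood. Hence

$$\Phi_k\asymp k^{2-\tau}\,\mathcal L'_k/\mathcal L_k, \tag{9}$$

where $\mathcal L'_k$ and $\mathcal L_k$ are the products of the maximum likelihoods over these $2\tau$ rows and four rows. The constants may depend on the history. Splitting a row or discarding observations cannot lower the maximum likelihood, so $\mathcal L'_k\ge\mathcal L_k$.

**(a)** Now let each copy be the representative agent of the same game, with prior $g$ and $n=\infty$. By Theorem 1, it eventually follows $\pi^\circ$. Since $p$ is constant near $1$, from some deterministic episode on its success probabilities are exactly $p(1)$ at steps $j<\tau$ and $p(0)$ at step $\tau$.

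Compare both likelihoods in (9) with the likelihood at these two values. The law of the iterated logarithm gives $\log(\mathcal L'_k/\mathcal L_k)=O(\log\log k)$. Along the copy's history, therefore, $\Phi_k=k^{2-\tau+o(1)}$. This is summable for $\tau\ge4$.

Use an additional private uniform variable $Z_k$ to select the component. Let $\omega\le1/2$. An agent whose history agrees with her copy's makes the same draw whenever $Z_k>2\omega\Phi_k$. The probability that this inequality ever fails is at most $\mathbb E\min(1,2\omega\sum_k\Phi_k)$, which tends to zero with $\omega$.

We may assume that $p$ is constant on $[1-2\varepsilon,1]$. Choose $k_0$ so that, from $k_0$ on, the copies' mean field lies in this interval at steps $j<\tau$, and a copy always follows $\pi^\circ$ with probability at least $1-\varepsilon/8$.

The induction in Section IV-G applies to the episodes before $k_0$, with $Z_k\le2\omega\Phi_k$ as the exceptional event at a draw. Together with Hoeffding's inequality, it gives the following for small $\omega$, except with probability $Ce^{-\beta n}$. All but a fraction $\varepsilon$ of the agents have not parted before $k_0$, satisfy $Z_k>2\omega\Phi_k$ for all $k$, and have copies that follow $\pi^\circ$ from $k_0$ on.

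As long as these agents follow $\pi^\circ$, their success probabilities equal those of their copies exactly. By induction they never part.

**(b)** Suppose an agent eventually follows $\pi^\circ$. For $\tau\le3$, equation (9) bounds $\Phi_k$ below by a positive multiple of $1/k$. So her probabilities of drawing from the $g'$-component have infinite sum.

In that component, $\theta_{\tau-1}(s,0)$ has an eventually constant Beta law, while $\theta_{\tau-1}(s,1)$ concentrates away from $1$. The former exceeds the latter with probability bounded away from zero. Since $W_\tau=1$, such a draw does not invest in state $s$ at step $\tau-1$. By Lévy's lemma this happens infinitely often, a contradiction.

**(c)** Let $p_j$ be the limiting success probability at step $j$. Investing at $(j,s)$ requires $\tau|\theta_j(s,1)-\theta_j(s,0)|>c$.

If row $(j,s,1)$ is visited finitely often, Lévy's lemma shows that the conditional probability of visiting it tends to zero. Otherwise its posterior concentrates at $p_j$. Row $(j,s,0)$ is then also visited infinitely often, since an eventually constant posterior would put positive mass within $c/(2\tau)$ of $p_j$. So both rows concentrate at $p_j$, and again the conditional probability of investing tends to zero. Dominated convergence gives $q_{k,j}\to0$. ∎

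## V. Conclusion

We considered posterior sampling in an episodic mean field game when each agent pools her observations over the steps of an episode. The common horizon synchronizes the agents, and each mistakes the effect of the population for the effect of her own action. In security games with a small cost, this drives the whole population to cooperate from every Beta prior. For horizons of at least four, a small prior weight on step-dependent kernels does not undo it.

The threshold $\varepsilon_0$ in Theorem 1 depends on the prior and the horizon, and our proof does not make it explicit. The global argument also needs success to be nearly impossible when nobody invests, whereas Theorem 2 does not. Finding the exact range of costs for the uniform prior, and removing this assumption, remain open.
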